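\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}
\usepackage{cleveref}

\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ot}{\widetilde{O}}

\begin{document}
\title{Sparse Matrix Multiplication over Fields in $O(d^{0.648})$ Rounds of the Supported MPC Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sparse Matrix Multiplication in the Supported MPC Model}
\institute{}
\maketitle

\begin{abstract}
We study the product of two $n\times n$ matrices in the MPC model with $n$ processors of $\Theta(d)$ memory. Every row and column of the inputs has at most $d$ nonzero entries, and at most $d$ entries of every row and column of the product are required. The positions of all these entries are known in advance. Joshi, Deshmukh, Chhabra and Gupta solved this problem in $O(d^{0.9})$ rounds. We prove the following for every fixed $\varepsilon>0$.
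\begin{enumerate}
\item Over every field, $O(d^{11/17+\varepsilon})$ rounds suffice, where $11/17<0.648$. The same holds for Boolean matrices and for matrices of $O(\log n)$-bit integers.
\item Over every semiring, $O(d^{2/3+\varepsilon})$ rounds suffice. For $n\ge d^{4/3}$, algorithms that form each elementary product explicitly need $\Omega(d^{2/3}/\log d)$ rounds.
\end{enumerate}
The first result is the main one. By the second, it is polynomially better than anything the explicit approach can achieve.
\end{abstract}

\section{Introduction}
Let $A$ and $B$ be sparse $n\times n$ matrices, and suppose that we want a prescribed sparse part of $C=A\times B$. For dense matrices, fast algebraic algorithms are known to save communication in parallel and distributed models \cite{MT99,BDHLS12,CKKLPS19}. They are harder to use for sparse matrices, because the linear combinations they form destroy sparsity. The sparse problem, with $d$ entries per row and column, has mostly been studied in the low-bandwidth model, where a processor sends one word per round and has unlimited memory. There the bound over fields went from $O(d^{1.907})$ \cite{GHKSS22} to $O(d^{1.832})$ \cite{GKSSV25}, and Gupta, Suomela and Vahidi \cite{GSV26} recently reached $O(d^{3/2})$ over every semiring. In the Massively Parallel Computation (MPC) model with $\Theta(d)$ memory per processor, the best published bound we know of is the $O(d^{0.9})$ rounds of Joshi et al.\ \cite{JDCG25}. The algorithm of \cite{GSV26} does not give $O(\sqrt d)$ rounds here, since its processors collect up to $\Theta(d^{3/2})$ words each. We will see that with $\Theta(d)$ memory, algorithms of that kind stop at the exponent $2/3$. The purpose of this paper is to go below $2/3$. \Cref{subsec:model} recalls the model, and \cref{subsec:setup} lists our assumptions.

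\subsection{MPC Model}
\label{subsec:model}
In the MPC model \cite{KSV10}, processors with bounded memory work in synchronous rounds, and any two of them can communicate. We have $n$ processors with $\Theta(d)$ words each, where $d\le n$. A round consists of local computation followed by an exchange in which every processor sends and receives $O(d)$ words. A word holds $O(\log n)$ bits or one element of the ring or semiring over which we compute. The total memory is thus only $\Theta(nd)$. The notation $\Ot$ hides factors polylogarithmic in $d$. None of our round bounds depends on $n$.

\subsection{Setup}
\label{subsec:setup}
A set of positions is \emph{$d$-sparse} if it has at most $d$ positions in each row and each column. We assume the following.
\begin{enumerate}[(i)]
\item Three $d$-sparse sets are given. The matrices $A$ and $B$ vanish outside the first two, and the third contains the required entries of $C$. Each processor holds $O(d)$ input entries and must report $O(d)$ output entries.
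\item The setting is \emph{supported}. The three sets and the placement of the entries are fixed in advance, and only the values arrive at run time. The programs of the processors may depend on the three sets in any way, and programs are not charged to memory. This is the convention of \cite{GHKSS22,GKSSV25,GSV26}. The algorithm of \cite{JDCG25} also needs it, as it follows a decomposition from \cite{GHKSS22} that is computed from all three sets.
\end{enumerate}
A \emph{scheme} of size $k\ge2$ and rank $r$ for a ring is a bilinear algorithm that multiplies $k\times k$ matrices with $r$ products and has its coefficients in the centre of the ring. Such an algorithm remains valid when the entries are matrix blocks. The exponent $\omega\ge 2$ of the ring is the infimum of $\log_k r$ over all schemes. The only deep result we use is that $\omega\le 9/4$ for every field. It was proved over $\mathbb C$ in \cite{OAI26}; see \cite{ABZ26} for arbitrary fields.

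\subsection{Our Results}

\paragraph{Rings and fields:}
Define the increasing function
\[
\rho^*(\omega)=\max\Bigl\{\frac{7\omega-8}{8\omega-6},\ \frac{\omega+6}{15-\omega}\Bigr\},\qquad 2\le\omega\le \frac{12}{5}.
\]
It satisfies $\rho^*(2)=8/13$, $\rho^*(9/4)=11/17$ and $\rho^*(12/5)=2/3$. In the setting of \cref{subsec:setup}, we give a deterministic algorithm with $O(d^{\rho^*(\omega)+\varepsilon})$ rounds for every ring with $\omega<12/5$ (\cref{thm:main}). This is $O(d^{0.648})$ for all fields, for $O(\log n)$-bit integers and for Boolean matrices (\cref{cor:fields}). We do not claim that this exponent is optimal.

\paragraph{Semirings:}
A part of the same proof gives $O(d^{2/3+\varepsilon})$ rounds without subtraction (\cref{thm:main}). For $n\ge d^{4/3}$, no algorithm that forms the products $a_{ij}b_{jk}$ one by one has a smaller exponent (\cref{thm:lower}). We include these two facts as the benchmark for the result over fields.

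\subsection{High-level Idea of Our Technique}
As in \cite{GHKSS22}, we view matrix entries as the edges of a tripartite graph and products as its triangles. If $d$ edges span many triangles, one processor can handle them all in a round. This fails on a random graph of degree $d$ with $d^{4/3}$ vertices, where each edge is in about $d^{2/3}$ triangles but any $d$ edges span only $\Ot(d)$. That graph, however, is small enough for fast dense multiplication to beat $d^{2/3}$ rounds when $\omega<12/5$. We show that \emph{every} graph on which the first method fails contains a piece where the second succeeds.

The clusters in \cite{GHKSS22,GSV26} have side $d$, the size of one neighbourhood. They are too small for us: in the random graph, their dense operands have as many entries as there are triangles to process. We therefore start from the edges inside one neighbourhood and twice move to another side of the triangles that contain the current edges. The main work is to show that each move loses little density, unless some $d$ edges span many triangles. We end with a bipartite graph that has roughly $d^{4/3}$ vertices and degrees close to $d$. We hash its vertices, multiply densely, and subtract the false products, whose positions are known in advance.

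Hashing followed by subtraction of precomputed false positives is an idea of Kasliwal, Polak and Sharma \cite{KPS24}, who used it for 3SUM. From \cite{GSV26} we take the idea of greedily removing sets of edges along with all their triangles.

\section{Rectangular Matrix Multiplication}
\label{sec:rect}
This section develops the dense routine that the sparse algorithm calls. It adapts the memory-efficient recursions of \cite{MT99,BDHLS12} to operands that may be too large to write down. We assume throughout that $d$ is large, and begin with two lemmas.

In a \emph{step}, each processor reads $O(d)$ memory cells located anywhere in the system, computes locally, and adds $O(d)$ values to cells located anywhere. All addresses are fixed in advance, and no cell is accessed more than $d^{O(1)}$ times.

\begin{lemma}
\label{lem:step}
Over any semiring, a step takes $O(1)$ rounds.
\end{lemma}
\begin{proof}
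For a cell that is read $\ell$ times, take a rooted tree with $\ell$ leaves, $O(\ell)$ nodes, depth $O(1)$ and at most $d$ children per node. Place the leaves at the readers. All the trees together have $O(nd)$ nodes, so we can place the inner nodes greedily in such a way that those on any one processor have $O(d)$ children in total. The owner of a cell sends its value to the root, and the value moves down one level per round. Additions use such trees in the opposite direction.
\qed
\end{proof}

Now fix a ring and a number $w>\omega$. By taking a tensor power, we get a scheme of constant size $k$ whose rank $r$ satisfies $\lceil r/k^2\rceil\le k^{w-2}$. Let $b=\lfloor\sqrt{d/\log d}\rfloor$, so that a processor can store $O(\log d)$ blocks of size $b\times b$.

\begin{lemma}
\label{lem:square}
If $m\le d^{O(1)}$ is a power of $k$, then $m^2$ processors can multiply two $mb\times mb$ matrices in $O(m^{w-2})$ steps.
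\end{lemma}
\begin{proof}
For $m=1$ the product is local. Otherwise, split the processors into $k^2$ equal teams. The teams compute the $r$ products of the scheme recursively, $k^2$ at a time. Forming the operands of such a batch and adding its results to the output takes $O(1)$ steps. The number of steps therefore obeys $D(m)\le k^{w-2}(D(m/k)+O(1))$, which gives $D(m)=O(m^{w-2})$ because $w>2$. A processor keeps $O(1)$ blocks for each of the $O(\log d)$ levels.
\qed
\end{proof}

\subsection{$(n_1,n_2,n_3)$ Matrix Multiplication}
Consider the product of an $n_1\times n_2$ matrix and an $n_2\times n_3$ matrix. We call it \emph{listed} if each of its three matrices comes with a list, fixed in advance, of pairs (memory cell, position). An entry of an operand is the sum of the cells listed with its position. An entry of the result has to be added to every cell listed with its position. Suppose that $N=\min\{n_1,n_2,n_3\}\ge d$, and that the length of each list is at most $Vd$ and also at most the number of positions of its matrix. We use $P=\min\{V,\lfloor N^2/d\rfloor\}$ processors.

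Cut the product into $s=O(n_1n_2n_3/N^3)$ products of $N\times N$ matrices, which we handle in turn. Let $m$ be the largest power of $k$ with $m^2\le P$. Then $m^2=\Theta(P)$ and $mb\le N$. Let $K$ be the least power of $k$ with $Kmb\ge N$, so $K=O(N/(mb))$.

Take one of the $s$ products, and suppose that it involves $S$ list items. View its matrices, padded with zeros, as $K\times K$ arrays of blocks of side $mb$. Apply the power of our scheme that has size $K$, and run its at most $K^w$ block multiplications one after another, reusing the memory. In each of them, an input item contributes a known multiple of its cell to one entry of an operand, and an output item needs a known multiple of one entry of the result. So we can form the operands and deliver the result in $O(1+S/(Pd))$ steps. The multiplication itself takes $O(m^{w-2})$ steps by \cref{lem:square}.

The sum of $S$ over the $s$ products is $O(sPd)$. If $P=V$, this holds because $S\le 3Vd$. Otherwise $Pd=\Theta(N^2)$. The first operand has at most $n_1n_2$ items, each involved in $\lceil n_3/N\rceil$ products, for a total of $O(sN^2)$, and the other two lists are symmetric. Hence there are $O(sK^wm^{w-2})=O(s(N/b)^w/P)$ steps in all, and we have proved the following.

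\begin{theorem}
\label{thm:rect}
Let $w>\omega$, let $n_1,n_2,n_3,V\le d^{O(1)}$ be positive integers, and let $N=\min\{n_1,n_2,n_3\}\ge d$. Consider a listed product of these dimensions in which no list is longer than $Vd$ or than the number of positions of its matrix. Then $P=\min\{V,\lfloor N^2/d\rfloor\}$ processors can compute it in
$\Ot(n_1n_2n_3N^{w-3}d^{-w/2}/P)$ steps.
\end{theorem}

\section{Sparse Matrix Multiplication}
Let $G$ be the tripartite graph with one class of $n$ vertices for each of the indices $i,j,k$. Its edges are the allowed positions $ij$ of $A$, the allowed positions $jk$ of $B$ and the required positions $ik$ of $C$. It has at most $3nd$ edges, and a vertex has at most $d$ neighbours in each other class. A triangle $ijk$ stands for the \emph{term} $a_{ij}b_{jk}$. Starting from $C=0$, we must add every term to its entry $c_{ik}$ exactly once. We write $X,Y,Z$ for the three classes, taken in any order.

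\paragraph{A trivial algorithm:}
There are at most $nd^2$ terms, and a processor can handle any $d$ of them in one step. This gives $O(d)$ rounds, which settles the case of bounded $d$.

A processor does better when its terms share edges. A \emph{group} is a nonempty set of triangles that use at most $d$ edges in total, and its \emph{cost} is the number of these edges. In one step, a processor can handle any collection of groups of total cost $O(d)$: it reads their entries of $A$ and $B$, and adds one partial sum to each of their entries of $C$. A group is \emph{$\kappa$-rich} if its number of triangles is at least $\kappa$ times its cost.

Our aim is $\Ot(d^\rho)$ rounds, where the constant $\rho$ is fixed in one of two ways:
\begin{itemize}
\item in the \emph{ring case}, $\omega<w<12/5$ and $\rho^*(w)<\rho<2/3$;
\item in the \emph{semiring case}, $2/3<\rho<1$.
\end{itemize}
In both cases $\rho>3/5$.

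\subsection{Cheap Sets of Edges}
This subsection concerns the ring case. Let $F$ be a set of edges between $X$ and $Y$, and let $X_F$ and $Y_F$ be its sets of endpoints. Put
\[
Q=\Bigl\lceil\max\bigl\{d^{2-\rho},\ \sqrt{|X_F|\,d^{2-\rho}}\bigr\}\Bigr\rceil,\qquad N=\min\{Q,|Y_F|\}.
\]
We call $F$ \emph{cheap} if, for some naming of the classes, $|Y_F|\ge d$, $|F|\le d^3$ and
\begin{equation}
\label{eq:cheap}
Q^2\,|Y_F|\,N^{w-3}d^{-w/2}\le |F|\,d^{\rho-1}.
\end{equation}

\begin{lemma}
\label{lem:job}
Let $F$ be a cheap set in a subgraph $G'$ of $G$. The triangles of $G'$ with an edge in $F$ can be handled by
\begin{enumerate}[(i)]
\item a job that occupies $P\le\min\{n,d^3\}$ processors for $D$ steps, where $D=\Ot(d^\rho)$ and $PD=\Ot(|F|d^{\rho-1})$, and
\item at most $3|F|d^\rho$ corrections, each of which subtracts the product of an entry of $A$ and an entry of $B$ from an entry of $C$.
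\end{enumerate}
Only entries whose edges meet $X_F\cup Y_F$ are accessed.
\end{lemma}
\begin{proof}
Let $H$ consist of $F$ and all edges of $G'$ between $X_F\cup Y_F$ and $Z$. Choose maps $\phi\colon X_F\to[Q]$ and $\psi\colon Z\to[Q]$, and leave the vertices of $Y_F$ as they are. This gives every edge of $H$ a position in a listed product whose dimensions are $Q,|Y_F|,Q$ in some order. The job computes this product.

The $XY$-list and the $YZ$-list have length at most $|Y_F|d\le|Y_F|Q$, and the $XZ$-list has length at most $|X_F|d\le Q^2$. So \cref{thm:rect} applies with $V=\max\{|X_F|,|Y_F|\}\le\min\{n,d^3\}$, and \eqref{eq:cheap} gives the bound on $PD$. Each of $Vd$, $Q^2$ and $|Y_F|^2$ is at least $|F|$. Hence $P\ge|F|/(2d)$, which gives the bound on $D$.

Call a triple $(xy,yz,x'z')$ of edges of $H$ \emph{closed} if $\phi(x)=\phi(x')$ and $\psi(z)=\psi(z')$. A triple contains one entry of each of $A$, $B$ and $C$. The effect of the job is to add, for every closed triple, the product of its entries of $A$ and $B$ to its entry of $C$. The triples with $x'=x$ and $z'=z$ are exactly the triangles we want. Every other closed triple needs one correction.

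Let $\phi$ and $\psi$ be independent uniformly random maps, and fix one of the at most $|F|d$ pairs $(xy,yz)$. At most $2d$ edges $x'z'$ satisfy exactly one of $x'=x$ and $z'=z$, and each closes the triple with probability $1/Q$. At most $|X_F|d$ edges satisfy neither, and each closes it with probability $1/Q^2$. The expected number of corrections is thus at most
\[
|F|\Bigl(\frac{2d^2}{Q}+\frac{|X_F|d^2}{Q^2}\Bigr)\le3|F|d^\rho .
\]
We fix in advance a pair of maps that meets this bound.
\qed
\end{proof}

\subsection{Finding a Rich Group or a Cheap Set}
The next lemma is the core of the paper. It says that as long as many terms remain, one of our two methods makes progress.

\begin{lemma}
\label{lem:structure}
Let $d$ be sufficiently large in terms of the fixed constants, and let $t\ge d^\rho$ be an integer. Let $\cT$ be a nonempty set of triangles of $G$ such that every edge used by $\cT$ lies in at least $t$ triangles of $\cT$. Then $\cT$ contains a $(t/d^\rho)$-rich group, or we are in the ring case and the edges used by $\cT$ include a cheap set.
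\end{lemma}

We argue by contradiction. Until the end of the proof, fix a sequence of counterexamples with $d\to\infty$. Every object below is chosen for each member of this sequence. The \emph{exponent} of a quantity $a$ with $1\le a\le d^{O(1)}$ is $\lim\log_d a$. We consider only finitely many exponents, so we may pass to a subsequence on which they all exist. Let $g\ge0$ be the exponent of $t/d^\rho$, and put $q=1-\rho$.

\paragraph{Regular families:}
A \emph{family} is a nonempty set $\cS\subseteq\cT$ of size at most $d^{O(1)}$. It uses six kinds of objects: vertices of three classes and edges of three types. It is \emph{regular} if any two used objects of the same kind lie in the same number of its triangles, up to a uniform factor $d^{o(1)}$. The following is a standard pigeonhole argument; compare \cite{ANSTV07}.

\begin{lemma}
\label{lem:regular}
Every family $\cS$ has a regular subfamily of size $|\cS|d^{-o(1)}$.
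\end{lemma}
\begin{proof}
For each triangle, record the numbers of triangles of $\cS$ on its six objects, rounded down to powers of two. Keep the triangles with the most frequent record $(D_1,\dots,D_6)$. They form a fraction $\lambda=\Omega(\log^{-6}d)$ of $\cS$ and use at most $|\cS|/D_i$ objects of kind $i$. While some used object of some kind $i$ lies in fewer than $\lambda D_i/12$ of the surviving triangles, delete those triangles. At most $\lambda|\cS|/2$ triangles are deleted. Afterwards, each used object of kind $i$ lies in between $\lambda D_i/12$ and $2D_i$ triangles.
\qed
\end{proof}

For a regular family $\cS$, let $v_X$ and $e_{XY}$ be the exponents of the numbers of $X$-vertices and $XY$-edges that it uses. Define $h$ by letting $h+g$ be the exponent of $|\cS|$. Set
\begin{align*}
\tau_Z&=h-e_{XY}, & p_Z&=e_{XZ}+e_{YZ}-v_Z-h,\\
\delta_{XY}&=v_X+v_Y-e_{XY}, & \Delta&=e_{XY}+e_{YZ}+e_{XZ}-2h.
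\end{align*}
These definitions, and the statements about them, apply to every ordering of the classes. Up to factors $d^{o(1)}$, an $XY$-edge lies in $d^{\tau_Z+g}$ triangles, and the $XY$-edges form a bipartite graph of density $d^{-\delta_{XY}}$. By regularity, every used $X$-vertex has $d^{e_{XZ}-v_X+o(1)}$ neighbours in $Z$ within the family. We denote this exponent by $\deg(X\to Z)$. Substituting the definitions gives
\begin{align}
\deg(X\to Z)&=\tau_Z+p_X, \label{eq:deg}\\
\delta_{XY}-p_Z&=\delta_{YZ}-p_X, \label{eq:move}\\
\Delta&=\delta_{XY}+p_X+p_Y. \label{eq:Delta}
\end{align}

\paragraph{Extensions:}
A set $F$ of $XY$-edges is \emph{balanced} if, in each of $X_F$ and $Y_F$, the maximum degree is at most $d^{o(1)}$ times the average degree. The edges of one type in a regular family are balanced. A subset that contains a $d^{-o(1)}$ fraction of a balanced set covers a $d^{-o(1)}$ fraction of both its sides.

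Let $F$ be balanced and of size at most $d^{O(1)}$. Choose $d^{\tau+g+o(1)}$ triangles of $\cT$ on each edge of $F$, and apply \cref{lem:regular} to their union. We call the result an \emph{extension} of $F$. It keeps a $d^{-o(1)}$ fraction of the chosen triangles, hence of $F$. So it has the same $v_X$, $v_Y$ and $e_{XY}$ as $F$, and it has $\tau_Z=\tau$.

If all edges of $F$ are used by $\cT$, we can choose exactly $t$ triangles on each. This gives a \emph{full extension}. Since degrees between two classes are at most $d$, \eqref{eq:deg} shows that a full extension satisfies
\begin{equation}
\label{eq:full}
\tau_Z=\rho,\qquad p_X\le q,\qquad p_Y\le q .
\end{equation}

The absence of rich groups yields two inequalities. The first uses a random colouring of the vertices, as in triangle enumeration \cite{PS14}.

\begin{lemma}
\label{lem:first}
In the sequence of counterexamples, every regular family with $\tau_X,\tau_Y,\tau_Z>0$ has $\Delta\ge1$.
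\end{lemma}
\begin{proof}
Suppose that $\Delta<1$, and choose $0<\eta<\min\{\tau_X,\tau_Y,\tau_Z\}$ with $\Delta+2\eta<1$. Colour the $X$-vertices independently and uniformly with $c_X=\lceil d^{\tau_X-\eta}\rceil$ colours, and do likewise for $Y$ and $Z$. A choice of one colour per class defines a \emph{box}, which contains the edges and triangles of the family whose vertices have the chosen colours.

Let $E_{XY}$ be the set of $XY$-edges of the family. Fix a triangle $xyz$, and let $d_x,d_y$ be the degrees of $x,y$ in $E_{XY}$. The expected number of $XY$-edges in the box of this triangle is at most
\[
1+\frac{d_x}{c_Y}+\frac{d_y}{c_X}+\frac{|E_{XY}|}{c_Xc_Y}.
\]
The last summand is $d^{\Delta+2\eta+o(1)}$, because $e_{XY}-\tau_X-\tau_Y=\Delta$. A triangle is determined by its $X$-vertex and its $YZ$-edge, so $v_X\ge\tau_X$. As $d_x=d^{e_{XY}-v_X+o(1)}$, the second summand is at most $d^{\Delta+2\eta+o(1)}$, and so is the third. The other edge types are symmetric. Thus the box has $o(d)$ edges in expectation.

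By Markov's inequality, some colouring puts at least half of the $d^{h+g+o(1)}$ triangles into boxes with at most $d$ edges. An $XY$-edge belongs to $c_Z$ boxes, and $|E_{XY}|c_Z=d^{h-\eta+o(1)}$. So the edge counts of all boxes sum to $d^{h-\eta+o(1)}$. Some box with at most $d$ edges therefore has at least $d^{g+\eta-o(1)}\ge t/d^\rho$ triangles per edge. Its triangles form a rich group, a contradiction.
\qed
\end{proof}

\begin{lemma}
\label{lem:second}
In the sequence of counterexamples, every regular family with $\tau_Z>0$, $\tau_Y>p_X$ and $\tau_X>p_Y$ has $p_X+p_Y+p_Z\ge1$.
\end{lemma}
\begin{proof}
Let $\cS$ be the family, fix a vertex $z\in Z$ that it uses, and let $F=\{xy: xyz\in\cS\}$. The exponents of $|F|$, $|X_F|$ and $|Y_F|$ are $h+g-v_Z$, $e_{XZ}-v_Z$ and $e_{YZ}-v_Z$. The degree of $x$ in $F$ is the number of triangles of $\cS$ on $xz$, which is $d^{\tau_Y+g+o(1)}$. Likewise the degrees in $Y_F$ are $d^{\tau_X+g+o(1)}$. In particular, $F$ is balanced.

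Extend $F$ using all triangles of $\cS$ on its edges, and mark the parameters of the extension with primes. Then $\delta'_{XY}=p_Z-g$ and $\tau'_Z=\tau_Z$. The extension is a subfamily of $\cS$, so its degrees are no larger, and \eqref{eq:deg} gives $p'_X\le p_X$ and $p'_Y\le p_Y$. Applying \eqref{eq:deg} to the degrees in $F$ gives
\[
\tau'_Y=\tau_Y+g-p'_X>0,\qquad \tau'_X=\tau_X+g-p'_Y>0 .
\]
By \cref{lem:first} and \eqref{eq:Delta}, we get $1\le p_Z-g+p'_X+p'_Y\le p_X+p_Y+p_Z$.
\qed
\end{proof}

\begin{proof}[of \cref{lem:structure}]
We construct edge sets $F_0,F_1,F_2$ and show that $F_2$ is cheap.

\smallskip\noindent\emph{The starting set.}
Take a vertex $y_0\in Y$ used by $\cT$. The edges $xz$ with $xy_0z\in\cT$ form a bipartite graph with at most $d$ vertices on each side and minimum degree at least $t$. Apply \cref{lem:regular} to these triangles, and let $F_0$ be the set of surviving $XZ$-edges. Only a factor $d^{o(1)}$ of the edges is lost. Hence $F_0$ is balanced, both its degree exponents are at least $\rho$, and $\delta_{XZ}\le 1-\rho=q$.

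\smallskip\noindent\emph{The first move.}
Take a full extension of $F_0$. By \eqref{eq:full} and \eqref{eq:deg},
\[
\tau_Y=\rho,\qquad p_X,p_Z\le q,\qquad \tau_Z\ge\rho-p_X>0,\qquad\tau_X\ge\rho-p_Z>0 .
\]
\Cref{lem:first} and \eqref{eq:Delta} give
\begin{equation}
\label{eq:start}
1\le q+p_X+p_Z\le 3q .
\end{equation}
This is impossible if $\rho>2/3$, so the semiring case is proved.

In the ring case, put $\sigma=3q-1=2-3\rho>0$. After exchanging the names $X$ and $Z$ if necessary, we have $p_X\le p_Z$. Put $\beta=q-p_Z$. Then \eqref{eq:start} gives $0\le\beta\le\sigma/2$.

We claim that $p_Y\ge\rho-p_X$. This is clear if $p_Y\ge\tau_Z$. Otherwise we have $\tau_X>0$, $\tau_Y>p_Z$ and $\tau_Z>p_Y$. Then \cref{lem:second}, with $X$ and $Z$ exchanged, gives $p_Y\ge1-p_Z-p_X\ge\rho-p_X$.

Let $F_1$ be the set of $YZ$-edges of this extension, and write $\delta_{YZ}=q+\gamma$. By \eqref{eq:move}, $\delta_{YZ}=\delta_{XZ}+p_X-p_Y\le q+2p_X-\rho$. Together with $p_X\le q-\beta$ and \eqref{eq:deg}, this shows that $F_1$ satisfies
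\begin{equation}
\label{eq:F1}
\gamma\le\sigma-2\beta,\qquad \deg(Z\to Y)=1-\beta,\qquad \deg(Y\to Z)\ge2(\rho-q).
\end{equation}

\smallskip\noindent\emph{The second move.}
Take a full extension of $F_1$. From now on the parameters refer to this new family, while $\beta$ and $\gamma$ keep their values. We have $\tau_X=\rho$ and $p_Y,p_Z\le q$. Put $u=q-p_Y\ge0$. By \eqref{eq:deg}, \eqref{eq:F1} and $\rho>3/5$,
\[
\tau_Z\ge2(\rho-q)-q=5\rho-3>0,\qquad \tau_Y\ge\rho-\beta\ge\tfrac52\rho-1>\tfrac12 .
\]
Since $\tau_Y+p_X=\deg(X\to Y)\le1$, we get $p_X<\tau_Y$ and $p_X\le q+\beta$. Also $p_Y<\tau_X$. So both \cref{lem:first,lem:second} apply. The former gives $1\le(q+\gamma)+(q-u)+q$. The latter gives $p_X\ge1-p_Y-p_Z\ge q-\sigma+u$. Consequently
\begin{equation}
\label{eq:u}
u\le\sigma+\gamma,\qquad u\le\sigma+\beta .
\end{equation}
Let $F_2$ be the set of $XY$-edges of this family. It has $\deg(Y\to X)=\tau_X+p_Y=1-u$, and \eqref{eq:move} gives $\delta_{XY}=\delta_{YZ}+p_Z-p_X\le q+\gamma+\sigma-u$. Using $v_Y=\delta_{YZ}+\deg(Z\to Y)$ and $v_X=\delta_{XY}+\deg(Y\to X)$, we obtain
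\begin{equation}
\label{eq:F2}
v_Y=1+q+\gamma-\beta,\qquad v_X\le1+q+\sigma+\gamma-2u,\qquad e_{XY}=v_Y+1-u .
\end{equation}

\smallskip\noindent\emph{The set $F_2$ is cheap.}
By \eqref{eq:F1} and \eqref{eq:u}, we have $-\sigma\le\gamma\le\sigma$. As $q<2/5$, it follows that $v_Y\ge1+q-3\sigma/2>1$ and $e_{XY}\le1+4q<3$. So the two size conditions hold for large $d$, and it remains to check \eqref{eq:cheap}. Put
\[
\theta=3-w\in(0,1),\qquad \xi=\max\{0,\ v_X-1-q\},\qquad \zeta=\gamma-\beta .
\]
The exponents of $Q$ and $N$ are $1+q+\xi/2$ and $1+q+\min\{\xi/2,\zeta\}$. Thus the left side of \eqref{eq:cheap} has exponent $w(\frac32-\rho)+\xi+\zeta-\theta\min\{\xi/2,\zeta\}$, and the right side has exponent $2+\zeta-u$. It suffices to prove
\begin{equation}
\label{eq:goal}
w\bigl(\tfrac32-\rho\bigr)+\max\{E_1,E_2\}<2,
\end{equation}
where $E_1=\xi+u-\theta\zeta$ and $E_2=(1-\theta/2)\xi+u$. We bound both by
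\[
E=(2-\theta)\sigma+(3\theta-2)\beta .
\]
We have $\xi+u\le\sigma+\gamma$, by \eqref{eq:u} if $\xi=0$ and by \eqref{eq:F2} otherwise. With $\gamma\le\sigma-2\beta$ this gives
\[
E_1\le\sigma+(1-\theta)\gamma+\theta\beta\le E .
\]
If $\xi>0$, then $\xi+2u\le\sigma+\gamma\le2\sigma-2\beta$, and so
\[
E_2\le(1-\theta/2)(\xi+2u)\le(2-\theta)(\sigma-\beta)\le E .
\]
If $\xi=0$, a weighted average of the two bounds in \eqref{eq:u} gives
\[
E_2=u\le(1-\theta)(2\sigma-2\beta)+\theta(\sigma+\beta)=E .
\]
Finally, $E$ is linear in $\beta\in[0,\sigma/2]$, and its values at the endpoints are $(w-1)\sigma$ and $(5-w)\sigma/2$. Since $\sigma=2-3\rho$,
\begin{align*}
w\bigl(\tfrac32-\rho\bigr)+(w-1)\sigma<2&\iff\rho>\frac{7w-8}{8w-6},\\
w\bigl(\tfrac32-\rho\bigr)+\tfrac{5-w}{2}\,\sigma<2&\iff\rho>\frac{w+6}{15-w}.
\end{align*}
Both hold because $\rho>\rho^*(w)$. This proves \eqref{eq:goal}. So $F_2$ is cheap for large $d$, which contradicts the choice of the counterexamples.
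\qed
\end{proof}

\paragraph{Final computation of terms:}
We divide up the triangles in two phases. Both depend only on $G$ and are carried out in advance.

The first phase is skipped in the semiring case. While the current graph contains a cheap set $F$, we create the job and the corrections of \cref{lem:job} for $F$ in the current graph, and delete the edges of $F$. Every triangle that disappears is assigned to exactly one job. The sets $F$ are disjoint, so their sizes sum to at most $3nd$. Hence there are $O(nd^{1+\rho})$ corrections, and the jobs satisfy $\sum PD=\Ot(nd^\rho)$.

The second phase partitions the surviving triangles into groups. Suppose that $T>3nd^{1+\rho}$ of them are still unassigned, and let $t=\lceil T/(3nd)\rceil$. Repeatedly set aside the triangles on an edge that lies in fewer than $t$ of those left. At most $3nd(t-1)<T$ triangles are set aside, so we reach a set $\cT$ as in \cref{lem:structure}. In the ring case no cheap set is left, so in both cases $\cT$ contains a $(t/d^\rho)$-rich group. We assign its triangles to it, restore those set aside, and repeat.

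If the group has $a$ triangles, its cost is at most $3nd^{1+\rho}a/T$. The fractions $a/T$ sum to at most $2$ while $T$ stays between two consecutive powers of two. Since $T\le nd^2$, there are $O(\log d)$ such ranges. Once $T\le3nd^{1+\rho}$, each remaining triangle becomes a group of its own. The total cost of all groups is therefore $O(nd^{1+\rho}\log d)$.

At run time, we treat a correction as an item of cost $3$. We pack the groups and corrections into $O(nd^\rho\log d)$ bundles of cost at most $2d$, and handle $n$ bundles per step. For the jobs, round each duration $D$ up to a power of two. Pack the jobs of equal duration, by first fit, into batches that use at most $n$ processors. For each duration, all batches but one use more than $n/2$ processors. Running the batches in turn takes $O(\sum PD/n+\max D)=\Ot(d^\rho)$ steps.

It remains to check the limit on accesses in a step. An edge lies in at most $d$ groups and meets at most $4d$ of the disjoint sets $F$. Each such set has $d^{O(1)}$ corrections and a job with $d^{O(1)}$ processors. So no cell is accessed more than $d^{O(1)}$ times in a step, and \cref{lem:step} gives $\Ot(d^\rho)$ rounds. Letting $w$ approach $\omega$, and $\rho$ approach its lower limit, proves our main theorem.

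\begin{theorem}
\label{thm:main}
Fix $\varepsilon>0$. In the supported MPC model with $n$ processors of $\Theta(d)$ memory, a prescribed $d$-sparse part of the product of two $d$-sparse $n\times n$ matrices can be computed deterministically in
\begin{enumerate}[(i)]
\item $O(d^{\rho^*(\omega)+\varepsilon})$ rounds over any ring with exponent $\omega<12/5$;
\item $O(d^{2/3+\varepsilon})$ rounds over any semiring.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:fields}
In the same setting, $O(d^{11/17+\varepsilon})$ rounds, and hence $O(d^{0.648})$ rounds, suffice over every field, for integer entries of $O(\log n)$ bits, and over the Boolean semiring.
\end{corollary}
\begin{proof}
For fields, use $\omega\le9/4$ \cite{OAI26,ABZ26}. For integers, fix a scheme over $\mathbb Q$. Reduce it modulo a prime of size $n^{O(1)}$ that exceeds its denominators and twice the largest possible absolute value of an output. Residues fit in $O(1)$ words, and the constants in our proof do not depend on the prime. A Boolean product is read off from the integer product of the two $0/1$ matrices.
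\qed
\end{proof}

Li \cite{Li26} notes that $\omega\le9/4$ holds even over $\mathbb Z$. With that statement, \cref{thm:main} gives the exponent $11/17+\varepsilon$ for every ring.

\subsection{Lower Bound for Term-by-Term Algorithms}
Call an algorithm \emph{term-by-term} if every value that it stores or sends is an entry of $A$, an entry of $B$, or a sum of terms of one entry of $C$, and every term is formed by a processor that holds both of its factors. The semiring algorithms of \cite{JDCG25,GSV26} and of \cref{thm:main} are of this kind. With $\Theta(d)$ memory, a processor starts a round with $O(d)$ input entries and ends it with $O(d)$ sums. So the terms that it contributes in the round are triangles of a subgraph with $O(d)$ edges. In the manner of Hong and Kung \cite{HK81}, we bound the number of such triangles.

Let $s=\lfloor d^{4/3}\rfloor$. Take three classes of $s$ vertices, and include each edge between different classes independently with probability $p=d/(2s)=\Theta(d^{-1/3})$. For large $d$, Chernoff bounds and a union bound show that some outcome has all of the following properties.
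\begin{enumerate}[(i)]
\item Every vertex has between $d/4$ and $d$ neighbours in each other class.
\item Any two vertices of different classes have $\Omega(d^{2/3})$ common neighbours.
\item Every vertex set $U$ spans $O(p|U|^2+|U|\log d)$ edges.
\end{enumerate}
Let $H$ be a subgraph with $M=O(d)$ edges. A subgraph of $H$ with minimum degree $\ell\ge1$ has at most $2M/\ell$ vertices. So (iii) gives $\ell=O(pM/\ell+\log d)$, that is, $\ell=O(d^{1/3})$. We can therefore order the vertices of $H$ so that each vertex $v$ has $a_v=O(d^{1/3})$ later neighbours. Applying (iii) to these neighbourhoods shows that $H$ has $O(\sum_v(pa_v^2+a_v\log d))=O(d\log d)$ triangles.

The same bound holds in a disjoint union of $\lfloor n/s\rfloor$ copies of the graph, because each neighbourhood lies in one copy. By (i) and (ii), this union is a $d$-sparse instance with $\Omega(nd^{5/3})$ terms. Only $O(nd\log d)$ of them can be contributed per round, which gives the following.

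\begin{theorem}
\label{thm:lower}
For large $d$ and $n\ge d^{4/3}$, there is a $d$-sparse instance on which every term-by-term algorithm with $n$ processors of $\Theta(d)$ memory needs $\Omega(d^{2/3}/\log d)$ rounds, even in the supported setting.
\end{theorem}

\begin{thebibliography}{99}

\bibitem{ANSTV07}
Alon, N., Newman, I., Shen, A., Tardos, G., Vereshchagin, N.: Partitioning multi-dimensional sets in a small number of ``uniform'' parts. European Journal of Combinatorics 28 (2007)

\bibitem{ABZ26}
Amanov, A., van den Berg, M., Zuiddam, J.: Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054 (2026)

\bibitem{BDHLS12}
Ballard, G., Demmel, J., Holtz, O., Lipshitz, B., Schwartz, O.: Communication-optimal parallel algorithm for Strassen's matrix multiplication. In: SPAA (2012)

\bibitem{CKKLPS19}
Censor-Hillel, K., Kaski, P., Korhonen, J.H., Lenzen, C., Paz, A., Suomela, J.: Algebraic methods in the congested clique. Distributed Computing 32(6), 461--478 (2019)

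\bibitem{GHKSS22}
Gupta, C., Hirvonen, J., Korhonen, J.H., Studen\'y, J., Suomela, J.: Sparse matrix multiplication in the low-bandwidth model. In: SPAA, pp. 435--444 (2022)

\bibitem{GKSSV25}
Gupta, C., Korhonen, J.H., Studen\'y, J., Suomela, J., Vahidi, H.: Low-bandwidth matrix multiplication: faster algorithms and more general forms of sparsity. In: SIROCCO, pp. 333--349 (2025)

\bibitem{GSV26}
Gupta, C., Suomela, J., Vahidi, H.: Sparse matrix multiplication exponent 1.5 in the low-bandwidth model. arXiv:2611.15201 (2026)

\bibitem{HK81}
Hong, J.W., Kung, H.T.: I/O complexity: the red-blue pebble game. In: STOC (1981)

\bibitem{JDCG25}
Joshi, L., Deshmukh, A., Chhabra, A., Gupta, C.: Matrix multiplication in the MPC model. arXiv:2505.19137 (2025)

\bibitem{KSV10}
Karloff, H., Suri, S., Vassilvitskii, S.: A model of computation for MapReduce. In: SODA (2010)

\bibitem{KPS24}
Kasliwal, S., Polak, A., Sharma, P.: 3SUM in preprocessed universes: faster and simpler. arXiv:2410.16784 (2024)

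\bibitem{Li26}
Li, B.: Semidirect sums of tensors and the matrix multiplication exponent. arXiv:2611.04175 (2026)

\bibitem{MT99}
McColl, W.F., Tiskin, A.: Memory-efficient matrix multiplication in the BSP model. Algorithmica 24 (1999)

\bibitem{OAI26}
OpenAI: An upper bound of 9/4 for the matrix multiplication exponent. Preprint, \url{https://github.com/openai/math} (2026)

\bibitem{PS14}
Pagh, R., Silvestri, F.: The input/output complexity of triangle enumeration. In: PODS (2014)

\end{thebibliography}
\end{document}
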